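# Trapping of partition function zeros in non-Gaussian chiral random matrix theory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian chiral unitary ensemble with one flavour, the mass zeros of the partition function are known to interlace with the most probable eigenvalues of the Dirac operator. We extend this relation to all confining potentials $V(W^\dagger W)$ with $V''\ge0$ and $V''''\ge0$, every topological charge, and any number of further flavours with real masses. At every matrix size, the $j$th zero lies between the most probable eigenvalues numbered $j-r$ and $j+r$, where $r$ is an absolute constant ($r=300$ suffices). For polynomials in this class one can take $r=1$. This holds at every size if the degree is at most three, and at all sufficiently large sizes if the polynomial, the charge and the number of flavours are fixed. We also show that convexity of $V$ alone gives no uniform bound.

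## 1 Introduction

The spontaneous breaking of chiral symmetry in QCD can be read off from two sets of points. The eigenvalues of the Dirac operator accumulate at the origin with a density fixed by the chiral condensate [1]. The zeros of the partition function in the complex quark mass close in on the real axis, as in the theory of Yang and Lee [2]. The eigenvalues fluctuate with the gauge field while the zeros do not, and Leutwyler and Smilga [3] proposed to regard the zeros as typical positions of the eigenvalues.

Jackson, Lang, Oswald and Splittorff [4] made this precise in chiral random matrix theory ($\chi$RMT) [5]. Write the nonvanishing zeros as $m=\pm i\hat\lambda_j$, in increasing order. Let $\bar\lambda_1<\dots<\bar\lambda_N$ maximize the joint eigenvalue distribution before the quark of mass $m$ is added. For the Gaussian unitary ensemble with one flavour and zero topological charge they proved
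$$\bar\lambda_j<\hat\lambda_j<\bar\lambda_{j+1}. \tag{1}$$
Their proof identifies both sets with zeros of Laguerre polynomials. It is not available once the potential is changed or a second massive quark is present. The microscopic spectral correlators, by contrast, are insensitive to the potential [6,7], and [4] closes by asking for a general correspondence between zeros and most probable eigenvalues.

In the language of approximation theory, one has to compare zeros of orthogonal polynomials with weighted Fekete points. The two sets have the same limiting density [8], and for the classical weights Stieltjes related them exactly [9]. For general weights, Ismail [10] showed that the zeros are in electrostatic equilibrium in a modified field, which depends on the orthogonal polynomial itself; see also [11]. Conversely, Fekete points in a rational field are zeros of polynomials orthogonal on complex contours [12], and interlacing theorems are known among such configurations [13]. Beyond the classical weights, we know of no comparison of the two sets that is uniform in $N$ and in the potential.

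Here we prove such a comparison for the chiral unitary ensemble with potential $V$, topological charge $\nu$ and $N_f$ flavours. One mass is the complex variable, and the others are arbitrary positive numbers. Throughout, $V\in C^4[0,\infty)$ is convex and tends to infinity. We call $V$ *admissible* if also $V''''\ge0$. This includes every confining polynomial $\sum_k g_ky^k$ with $g_k\ge0$ for $k\ge2$ and $g_1$ of either sign. We say that the zeros are *trapped with width $r$* if
$$\bar\lambda_{j-r}<\hat\lambda_j<\bar\lambda_{j+r},\qquad j=1,\dots,N, \tag{2}$$
where $\bar\lambda_j=0$ for $j<1$ and $\bar\lambda_j=\infty$ for $j>N$. The results are as follows.

* **(A)** For every admissible $V$, the zeros are trapped with width $300$, for all $N$, $\nu$, $N_f$ and masses.
* **(B)** If $V=g_1y+g_2y^2+g_3y^3$ with $g_2,g_3\ge0$, they are trapped with width $1$, for all $N$, $\nu$, $N_f$ and masses.
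* **(C)** If $V$ is an admissible polynomial of any degree, they are trapped with width $1$ for all $N\ge N_0(V,\nu,N_f)$ and all masses.
* **(D)** For every $r$ there are an $N$ and a smooth convex $V$ for which trapping with width $r$ fails, already for $N_f=1$ and $\nu=0$.

The window in (2) has to be two-sided, since (1) is false for $V=y^3$. In the Gaussian one-flavour case our argument returns (1), for every $\nu$.

Section 2 shows that a failure of trapping requires a large extra force on one zero, and this gives (B). Section 3 excludes such a force for all admissible potentials and proves (A). The large $N$ limit and (C) are treated in section 4, and (D) in section 5. Section 6 collects consequences and open questions.

## 2 Zeros and most probable eigenvalues in $\chi$RMT

### 2.1 The partition function

The partition function is
$$Z(m)=\int DW\,\det(D+m)\prod_{f=2}^{N_f}\det(D+m_f)\,e^{-N\,{\rm Tr}\,V(W^\dagger W)},\qquad D=\begin{pmatrix}0&iW\\ iW^\dagger&0\end{pmatrix}. \tag{3}$$
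Here $W$ is a complex $(N+\nu)\times N$ matrix, $\nu\ge0$ and $m_f>0$. A massless flavour would merely raise $\nu$ by one. In terms of $y=\lambda^2$ we put
$$w(y)=e^{-Q(y)}=y^\nu e^{-NV(y)}\prod_{f=2}^{N_f}(y+m_f^2). \tag{4}$$
The function $Q$ is convex on $(0,\infty)$, and $Q''$ is convex when $V$ is admissible.

Without the first flavour, the joint distribution of the singular values of $W$ is
$$P(\lambda_1,\dots,\lambda_N)\propto\prod_j\lambda_j\,w(\lambda_j^2)\prod_{j<l}(\lambda_j^2-\lambda_l^2)^2. \tag{5}$$
For $N_f=1$ this is the quenched distribution used in [4]. Let $p$ be the orthonormal polynomial of degree $N$ for $w$. Heine's formula [9] gives
$$Z(m)\propto m^\nu\Big\langle\prod_j(\lambda_j^2+m^2)\Big\rangle_P\propto m^\nu p(-m^2). \tag{6}$$
Thus the numbers $z_j=\hat\lambda_j^2$ are the zeros of $p$, which are positive and simple.

We write $h[s,t]=(h(s)-h(t))/(s-t)$ for divided differences, with $h[s,s]=h'(s)$.

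### 2.2 The maximum of the joint distribution

For an increasing configuration $\xi$ define
$$F_j(\xi)=\sum_{l\ne j}\frac{2}{\xi_j-\xi_l}. \tag{7}$$
We say that $\xi$ is in equilibrium in the field $U$ if $F_j(\xi)=U(\xi_j)$ for all $j$.

As a function of the ordered variables $\lambda_j^2$, $\log P$ is strictly concave and tends to $-\infty$ at the boundary and at infinity. The points $x_j=\bar\lambda_j^2$, which we call the maxima, are therefore the unique ordered solution of
$$F_j(x)=Q'(x_j)-\frac1{2x_j}. \tag{8}$$

We shall use the usual maximum principle for such equations. Let $\xi$ and $\xi'$ be increasing configurations, and suppose that $\xi_j-\xi_j'$ is largest at $j=i$. Then $\xi_i-\xi_j\ge\xi_i'-\xi_j'$, and both sides have the same sign. Hence
$$\frac2{\xi_i-\xi_j}\le\frac2{\xi_i'-\xi_j'}\qquad\text{for all } j\ne i. \tag{9}$$

As a first application, let $K$ points with extremes $\xi_-\le\xi_+$ be in equilibrium in a non-decreasing field $U$. Then, wherever $U$ is defined,
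$$U(t)<\frac{4K}{\xi_+-t}\quad(t<\xi_+),\qquad U(t)>-\frac{4K}{t-\xi_-}\quad(t>\xi_-). \tag{10}$$
Indeed, the zeros $u_j$ of the Laguerre polynomial $L_K$ lie in $(0,4K)$ and satisfy $F_j(u)=1-1/u_j<1$ [9]. Put $\theta=(\xi_+-t)/(4K)$ and $\xi_j'=t+\theta u_j$, so that $t<\xi_j'<\xi_+$. The largest difference $\xi_i-\xi_i'$ is then positive. Thus $\xi_i>t$, and
$$U(t)\le F_i(\xi)\le F_i(\xi')<1/\theta .$$
The second inequality in (10) follows by reflection.

### 2.3 The force on the zeros

Consider the probability density $\sigma=p^2w$ and the functions $e_j(t)=1/(t-z_j)$. Since $p$ is orthogonal to all polynomials of lower degree,
$$\int e_j\,\sigma=0,\qquad\int e_je_l\,\sigma=0\quad(j\ne l). \tag{11}$$
Following Ismail [10], define
$$A(y)=\frac{\sigma(0)}y+\int_0^\infty Q'[y,t]\,\sigma(t)\,dt. \tag{12}$$
Then
$$A(z_j)=\int e_j^2\,\sigma>0,\qquad F_j(z)=Q'(z_j)+\epsilon_j,\qquad \epsilon_j=\frac{A'(z_j)}{A(z_j)}. \tag{13}$$

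The equilibrium equation in (13) is Ismail's. We recall the derivation. Put $q=pe_j$ and $c=\int qw$. For a polynomial $h$ of degree at most $N$, orthogonality gives $\int hqw=c\,h(z_j)$. For any polynomial $h$, integration by parts gives $\int hQ'w=h(0)w(0)+\int h'w$. The boundary terms cancel the first term of (12) and its derivative. With (11) this leaves
$$A(z_j)=\int(pq)'w=c\,q(z_j)=\int q^2w,$$
$$A'(z_j)=\int\big((q^2)'-Q'(z_j)q^2\big)w=2c\,q'(z_j)-Q'(z_j)A(z_j).$$
Since $2q'(z_j)/q(z_j)=F_j(z)$, this proves (13).

Inserting (4) into (12), we find
$$A(y)=NM_N(y)+\frac{c_0}y+\sum_{f=2}^{N_f}\frac{c_f}{y+m_f^2},\qquad M_N(y)=\int V'[y,t]\,\sigma(t)\,dt\ge0, \tag{14}$$
with constants $c_0,c_f\ge0$.

### 2.4 A criterion for trapping

Suppose that trapping with width $r\ge1$ fails. There are two possibilities.

* **Case I.** We have $x_i\ge z_k$ for some pair with $k=i+r$. Choose the pair for which $d=x_i-z_k$ is largest.
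* **Case II.** We have $x_i\le z_k$ for some pair with $k=i-r$. Choose the pair for which $d=z_k-x_i$ is largest.

Let $0=\xi_0<\xi_1<\dots<\xi_n=L$ be the distances from $x_i$ to itself and to the maxima on its right (Case I) or on its left (Case II). Let $0=\zeta_0<\dots<\zeta_{n-r}$ be the corresponding distances from $z_k$ to the zeros, and put $\zeta_j=\infty$ for $n-r<j\le n$. The choice of the pair implies $\xi_j\le\zeta_j$. Therefore
$$E:=\sum_{j=1}^n\Big(\frac2{\xi_j}-\frac2{\zeta_j}\Big)\ge\frac{2r}L. \tag{15}$$

Now compare $F_k(z)$ and $F_i(x)$ term by term, applying (9) to the $N-r$ matched pairs. In Case I the zero $z_1$ is unmatched, and we obtain $F_k(z)-F_i(x)>E+2/z_k$. In Case II we obtain $F_i(x)-F_k(z)>E$. The right side of (8) is an increasing function of $x_j$, so (8) and (13) give
$$\epsilon_k>\frac3{2z_k}+E\quad\text{(Case I)},\qquad -\epsilon_k>\frac1{2z_k}+E\quad\text{(Case II)}. \tag{16}$$
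In Case II we have $L<z_k$, and hence $-\epsilon_k>5/(2z_k)$.

For the potentials in (B), $M_N$ is a linear function with non-negative coefficients. Each term $h$ in (14) then satisfies $|yh'(y)|\le h(y)$, so $|\epsilon_k|\le1/z_k$. This excludes both cases for $r=1$ and **proves (B)**.

For the Gaussian potential and one flavour, (14) gives $\epsilon_j=-1/z_j$. If the largest difference $x_j-z_j$ were non-negative, (9) would give $0\le F_j(z)-F_j(x)\le-1/(2z_j)$. Thus $x_j<z_j$, and (1) holds for every $\nu$.

This one-sided form does not persist. For $V=y^3$, $N=N_f=1$ and $\nu=0$,
$$z_1=\Gamma(2/3)/\Gamma(1/3)=0.505\ldots\ <\ x_1=6^{-1/3}=0.550\ldots$$

## 3 Admissible potentials at finite $N$

For a general admissible potential, $z_k\epsilon_k$ has no uniform bound, and we have no explicit knowledge of $\sigma$. We shall instead estimate the curvature of $Q$ in two ways. Bessel's inequality shows that a large extra force requires a large curvature. Equation (10) shows that a large curvature would compress the maxima into a short interval.

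Assume that $V$ is admissible and that trapping with width $r=300$ fails. We keep the notation of section 2.4.

### 3.1 Bounds on the curvature

Because $Q''$ is non-negative and convex, so are $A$ and
$$\gamma(t)=Q'[z_k,t]=\int_0^1Q''\big(z_k+\theta(t-z_k)\big)\,d\theta .$$
Let $\tau$ be the positive measure $\gamma\sigma\,dt$ together with an atom of mass $\sigma(0)/z_k$ at $t=0$. Equations (11) and (12) give
$$\int d\tau=A(z_k),\qquad\int e_j\,d\tau=A[z_k,z_j]\quad(j=1,\dots,N). \tag{17}$$

For the rest of this section we use the coordinate $s=\epsilon_k(t-z_k)$, which includes a reflection in Case II. The lengths $d,\xi_j,\zeta_j,L$ are measured in units of $1/|\epsilon_k|$, and $A,\gamma,\tau$ in units of $\epsilon_k^2$. The relations (11), (13) and (17) keep their form.

In both cases there are now zeros at $s=\zeta_j$ and maxima at $s=d+\xi_j$. The interval $[0,d+L]$ lies inside the domain of $Q$ and does not contain the atom of $\tau$. Moreover, by (13), (15) and (16),
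$$A'(0)=A(0),\qquad E<1,\qquad L>600 .$$

Fix $\eta$ with $2\le\eta\le d+L$. We first show that
$$\gamma(s)\le\gamma(\eta)\qquad(0\le s\le\eta). \tag{18}$$
By convexity it is enough to exclude $\gamma(\eta)<\gamma(0)$. That inequality would imply $\gamma[0,s]<0$ for all $s\le\eta$. Consider the identity
$$A(0)=A'(0)=\int\frac{d\tau-\gamma(0)\,\sigma\,ds}{s}.$$
The region $s\le\eta$ would contribute at most $0$, and the region $s>\eta$ at most $A(0)/\eta$. This is impossible, so (18) holds.

Next we apply Bessel's inequality in $L^2(\sigma)$ to the function $h=\gamma\,\mathbf 1_{[0,\eta]}$ and the orthogonal functions $1/(s-\zeta_j)$ with $\zeta_j\le\eta-2$. Write
$$\tau(s>\eta)=\delta A(0),\qquad A[0,\zeta_j]=\theta_jA(0).$$
Here $0\le\delta\le1$, and $\theta_j\ge1$ by the convexity of $A$. In the second integral of (17), the region $s<0$ contributes at most $0$, and the region $s>\eta$ at most $\delta A(0)/2$. Hence
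$$\int\frac{h\,\sigma}{s-\zeta_j}\ge\Big(\theta_j-\frac\delta2\Big)A(0)>0 .$$
In particular $h\ne0$, so $\delta<1$. By (13) and (18), the norms satisfy
$$\int\frac{\sigma}{(s-\zeta_j)^2}=A(0)(1+\theta_j\zeta_j)\le A(0)\,\theta_j(1+\zeta_j),\qquad\int h^2\sigma\le\gamma(\eta)(1-\delta)A(0).$$
Since $(\theta_j-\delta/2)^2\ge\theta_j(1-\delta)$, Bessel's inequality yields
$$\gamma(\eta)\ge\sum_{j:\ \zeta_j\le\eta-2}\frac1{1+\zeta_j}. \tag{19}$$
The unknown density $\sigma$ has dropped out of this bound.

For the upper bound, put $K=n+1$ and regard the maxima at $s<d$ as fixed charges. By (8), the points $\xi_0,\dots,\xi_n$ are then in equilibrium in a field $U$ on $[0,L]$. This field is $Q'(d+t)$ plus increasing functions of $t$, which come from the fixed charges and from the last term of (8).

From now on take $\eta=d+3L/4$. Using $Q'(s)-Q'(0)=s\gamma(s)$, followed by (18) and (10), we get
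$$\frac L2\,\gamma(\eta)\le U(3L/4)-U(L/4)<\frac{32K}L .$$
Thus
$$\gamma(\eta)<\frac{64K}{L^2}. \tag{20}$$

### 3.2 The distribution of the maxima

To make use of (19), we must know that the points $\xi_j$ do not nearly all lie close to $L$. For $\alpha>0$ put
$$v_j=\frac1{\xi_j+\alpha},\qquad S_m=\sum_{j=0}^nv_j^m,\qquad U_j=U(\xi_j).$$
Symmetrizing the equilibrium equations gives the sum rules
$$\sum_jU_jv_j^m=mS_{m+1}-\sum_{l=1}^mS_lS_{m+1-l}. \tag{21}$$
As $U_j$ increases with $j$ and $v_j$ decreases,
$$0\le\sum_{j<l}v_j^3v_l^3(v_j-v_l)(U_l-U_j)=S_4\sum_jU_jv_j^3-S_3\sum_jU_jv_j^4 .$$
By (21), the right side equals
$$(3S_4^2-4S_3S_5)+S_2\,(2S_3^2-S_2S_4).$$
The first bracket is negative by the Cauchy–Schwarz inequality. Therefore $S_2S_4\le2S_3^2$, and
$$\frac{d}{d\alpha}\frac{S_2}{S_3}=\frac{3S_2S_4}{S_3^2}-2\le4 .$$
Since $\xi_0=0$, the ratio $S_2/S_3$ vanishes as $\alpha\to0$. Integration gives $S_2\le4\alpha S_3$, that is,
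$$\sum_{j=0}^n\frac{3\alpha-\xi_j}{(\xi_j+\alpha)^3}\ge0\qquad\text{for every }\alpha>0. \tag{22}$$

### 3.3 Trapping with a universal width

Choose $\alpha=L/8$, so that $\alpha>75$, and define
$$H(u)=\frac{3-u}{(1+u)^3}+\frac1{150},\qquad\psi(t)=\Big(\frac1{1+t}-\frac1{6\alpha-1}\Big)_+ .$$
Equation (22) says that
$$\sum_{j=0}^nH(\xi_j/\alpha)\ge\frac K{150}. \tag{23}$$
We also have the elementary inequality
$$\psi(\alpha u)\ge\frac2\alpha H(u)\qquad(0\le u\le8). \tag{24}$$

To check (24), consider first $4\le u\le8$. The function $(u-3)/(1+u)^3$ rises and then falls on this interval, with end values $1/125$ and $5/729$. Both exceed $1/150$, so $H<0$ there.

For $0\le u\le4$, put $\tilde u=u+1/\alpha$. It suffices to show that
$$\tilde uH(u)+\frac{\tilde u}{2(6-1/\alpha)}\le\frac12 .$$
We have $\tilde u/(1+u)^3\le4/27+1/75<0.162$. The left side is therefore at most $0.162\,(3-u)_++\tilde u/10$. This is a convex function of $u$, and it is below $0.49$ at $u=0$ and at $u=4$. This proves (24).

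The function $\psi$ vanishes for $t\ge3L/4-2$, and it satisfies $\psi(\xi_j)-\psi(\zeta_j)\le1/\xi_j-1/\zeta_j$ for $j\ge1$. The term $j=0$ in (19) equals $1$. Since $E<1$, we obtain
$$\gamma(\eta)\ge1+\sum_{j=1}^n\psi(\zeta_j)\ge\frac12+\sum_{j=1}^n\psi(\xi_j).$$
As $2H(0)/\alpha<1/2$, equations (24) and (23) now give
$$\gamma(\eta)\ge\frac2\alpha\sum_{j=0}^nH(\xi_j/\alpha)\ge\frac{8K}{75L}. \tag{25}$$
Together, (20) and (25) require $L<600$, whereas $L>600$. This contradiction **proves (A)**.

## 4 The large $N$ limit

### 4.1 Limiting distributions

Fix a convex $V$. We use the following standard description of its equilibrium measure $\mu$ [8, Ch. IV]. This is the probability measure on $[0,\infty)$ that minimizes $\int V\,d\mu-\iint\log|s-t|\,d\mu\,d\mu$.

The support of $\mu$ is an interval $[a,b]$. With $d\omega=dt/(\pi\sqrt{(b-t)(t-a)})$, the endpoints are determined by
$$\kappa:=\int V'd\omega\ge0,\qquad a\kappa=0,\qquad\int tV'(t)\,d\omega=2. \tag{26}$$
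The density is positive on $(a,b)$ and equals
$$\rho(y)=\frac{\sqrt{(b-y)(y-a)}}{2\pi}\Big(M(y)+\frac\kappa y\Big),\qquad M(y)=\int V'[y,t]\,d\omega(t). \tag{27}$$
Write $G_\mu(u)=\int d\mu(t)/(u-t)$. The function $V'-2\,{\rm Re}\,G_\mu$ is negative on $[0,a)$, zero on $(a,b)$ and positive on $(b,\infty)$.

Consider any sequence of convex functions
$$Q=NV+R_N,\qquad|yR_N'(y)|\le C,\qquad R_N'(y)\le C, \tag{28}$$
for which the zeros are trapped with a width independent of $N$. By (A), this covers the weight (4) for admissible $V$, fixed $\nu$ and $N_f$, and arbitrary $N$-dependent masses.

The normalized counting measure of the maxima tends to $\mu$, by the usual energy argument for weighted Fekete points [8, Sect. III.1]. The term $R_N-\frac12\log y$ does not affect that argument: up to an additive constant, it lies between $-C'(1+\log_+y)$ and the $\mu$-integrable function $C'|\log y|$. By trapping, the zeros have the same limit.

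The extreme maxima satisfy $\limsup x_N\le b$ and $\liminf x_1\ge a$. To see this, fix $t>c>b$ and regard the maxima not exceeding $c$ as fixed charges. The remaining $K=o(N)$ maxima are in equilibrium in an increasing field $U$, with $U(t)/N\to V'(t)-2G_\mu(t)>0$. By (10), $x_N\le t+o(1)$. The lower edge is treated in the same way.

We next show that $\sigma$ tends to $\omega$. Limits of this kind are familiar [14], but we need one for all sequences (28). The last step below is the standard argument for reflectionless measures; see, e.g., [15].

Integration by parts and (11) give, for smooth $h$ with bounded derivative,
$$\int hQ'\sigma=h(0)\sigma(0)+\int\Big(h'(t)+2\sum_jh[t,z_j]\Big)\sigma(t)\,dt. \tag{29}$$
In particular,
$$\int Q'\sigma=\sigma(0),\qquad\int tQ'\sigma=2N+1. \tag{30}$$
Thus $\int t|V'|\sigma$ stays bounded, and the measures $\sigma$ are tight. If $\sigma_\infty$ is a subsequential limit, the integrals of all continuous functions that are $o(tV'(t))$ converge along that subsequence.

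Take $h\ge0$ in (29), with compact support in $[0,a)$ or in $(b,\infty)$. In the limit we get $\int h\,(V'-2G_\mu)\,d\sigma_\infty\ge0$, with equality in the second case. Hence $\sigma_\infty$ is supported in $[a,b]$.

The choice $h=t/(u-t)$, with ${\rm Im}\,u>0$, gives
$$\int\frac{tV'(t)}{u-t}\,d\sigma_\infty(t)=2u\,G_\mu(u)\,G_{\sigma_\infty}(u). \tag{31}$$
Taking imaginary parts at $u=y+i0$ shows that $\rho(y)\,{\rm Re}\,G_{\sigma_\infty}(y+i0)=0$ almost everywhere on $(a,b)$. The bounded harmonic function $\arg G_{\sigma_\infty}$ therefore has boundary values $-\pi$, $-\pi/2$ and $0$ to the left of, on, and to the right of $[a,b]$. These are the boundary values of $\arg G_\omega$, so $\sigma_\infty=\omega$.

### 4.2 Trapping with width one

For admissible $V$, the function $M$ satisfies
$$(b-y)M'(y)\le2M(y)\quad(0\le y\le b),\qquad-(y-a)M'(y)\le2M(y)\quad(y\ge a). \tag{32}$$
To prove the first inequality we use the representation
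$$M(y)=\int_0^1\Phi\big(y+(b-y)v^2\big)\,dv,\qquad\Phi(t)=\frac2\pi\int_0^1V''\big(a+\theta(t-a)\big)\sqrt{\frac\theta{1-\theta}}\,d\theta. \tag{33}$$
By an affine change of variable and polynomial approximation, it suffices to check (33) for $[a,b]=[0,1]$ and $V'=t^{n+1}$. Both sides then equal $\sum_{j=0}^n\binom{2j}j4^{-j}y^{n-j}$.

The function $h(s)=\Phi(y+(b-y)s)$ is non-negative and convex on $[0,1]$. One integration by parts gives
$$2M(y)-(b-y)M'(y)=2h(0)+\int_0^1(1-v)(3v-1)\,h'(v^2)\,dv .$$
The factor $(1-v)(3v-1)$ has integral zero and changes sign once, from negative to positive. Since $h'$ is non-decreasing, the right side is non-negative. The second inequality in (32) follows by exchanging $a$ and $b$.

Now let $V$ be an admissible polynomial. In view of (B), we may assume that it is not linear, so $M>0$ on $[0,\infty)$. The polynomials $M_N$ and $M$ have the same degree and leading coefficient, and the other coefficients converge by section 4.1. Hence $yM_N'/M_N$ converges uniformly on $[0,\infty)$ to the bounded function $yM'/M$.

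Suppose that width one fails for arbitrarily large $N$ and some choice of masses. By (14), $\epsilon_k$ is a weighted mean of $M_N'(z_k)/M_N(z_k)$ and of numbers in $[-1/z_k,0]$. Section 2.4 places $\epsilon_k$ outside this interval. Equations (15) and (16) therefore give, in Cases I and II respectively,
$$\frac{z_kM_N'(z_k)}{M_N(z_k)}>\frac32+\frac{2z_k}{x_N-z_k},\qquad-\frac{z_kM_N'(z_k)}{M_N(z_k)}>\frac12+\frac{2z_k}{z_k-x_1}. \tag{34}$$

Pass to a subsequence along which the same case occurs and $z_k\to y\in[0,\infty]$.

* In Case I we have $y\le b$. If $y=b$, the right side of (34) diverges. If $y<b$, the limit contradicts (32).
* In Case II we have $y\ge a$. If $y=0$ or $y=\infty$, the left side has a non-positive limit. If $y=a>0$, the right side diverges. Any other value contradicts (32).

This **proves (C)**, uniformly in the masses and for all zeros, including those at the edges.

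## 5 Effects of pinning

We now show that the condition on $V''''$ cannot simply be dropped. A convex potential with structure on the scale of the level spacing can hold the maxima in place while the zeros move.

Let $N_f=1$ and $\nu=0$. Assume, for a contradiction, that some width $r$ works for all $N$ and all smooth convex potentials. Fix a smooth $V$ such that $V''$ lies between two positive constants, $[a,b]=[0,2]$ and $\kappa>0$. Fix also a smooth $\phi$ such that $\phi'$ has compact support in $(0,2)$ and
$$0\le\phi'\le\frac{V''}{6\rho}. \tag{35}$$

### 5.1 Pinning the maxima

Let $x_i$ be the maxima for $Q=NV$, and put $\ell_i=x_{i+1}-x_i$. Cover the support of $\phi'$ by adjacent intervals $J$ whose endpoints are maxima. Since the maxima have limiting density $\rho$, we can let the lengths $|J|$ tend to zero so slowly that, uniformly in $J$, each interval contains $(1+o(1))N\rho|J|$ gaps.

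Choose a smooth $\chi\ge0$ with compact support in $(0,1)$, $\int\chi=1$ and $|\chi'|\le5$. On a gap $(x_i,x_{i+1})$ contained in $J$, define
$$\phi_N'(y)=k_J\,\ell_i\,\chi\Big(\frac{y-x_i}{\ell_i}\Big),\qquad k_J=\frac{\int_J\phi'}{\sum_{\text{gaps in }J}\ell_i^2}.$$
Elsewhere put $\phi_N'=0$, and set $\phi_N(0)=\phi(0)$. The monotone functions $\phi_N$ and $\phi$ agree at the endpoints of every $J$, so $\phi_N\to\phi$ uniformly.

The Cauchy–Schwarz inequality and (35) give $k_J\le(1+o(1))NV''/6$ on $J$. Since $|\phi_N''|\le5k_J$, the function $NV+\phi_N$ is convex for large $N$. Because $\phi_N'(x_i)=0$, it has exactly the same maxima as $NV$.

By our assumption, the counting functions of the two sets of zeros differ by at most $2r$. The two monic orthogonal polynomials $\Pi$ therefore satisfy
$$\Big|{\rm Im}\,\log\frac{\Pi_{NV+\phi_N}(u)}{\Pi_{NV}(u)}\Big|\le2\pi r\qquad({\rm Im}\,u>0), \tag{36}$$
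where the logarithm is chosen to vanish at infinity.

### 5.2 The response of the zeros

Under a change $Q\to Q+s\psi$, differentiating the orthogonality relations and using (11) and (13) gives
$$\partial_s\log\Pi(u)=\sum_j\frac{\int\psi\,e_j\,\sigma}{A(z_j)\,(u-z_j)}. \tag{37}$$
We pass from $NV$ to $NV+\phi_N$ in two steps, each with $0\le s\le1$.

In the first step $\psi=\phi$, and section 4.1 applies. The numerator in (37) equals $\int\phi[z_j,t]\,\sigma(t)\,dt$ and is bounded. The function $A/N$ is bounded below by a positive constant. By (12) and (30), it tends to $M+\kappa/y$ locally uniformly on $(0,\infty)$. Using (27), we see that (37) converges, boundedly in $s$, to
$$\int_0^2\frac{(T\phi')(y)}{u-y}\,dy,\qquad(T\phi')(y)=\frac{\sqrt{y(2-y)}}{2\pi}\int\phi[y,t]\,d\omega(t).$$

In the second step $\psi=\phi_N-\phi$. Since $\int t\,e_j\,\sigma=1$, Bessel's inequality gives $\sum_j1/A(z_j)\le\int t^2\sigma$. This integral is bounded by (30), because $Q'\ge NV'$ throughout the step. The Cauchy–Schwarz and Bessel inequalities then bound (37) by a constant times $\|\psi\|_\infty/{\rm Im}\,u$, which tends to zero.

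We let $N\to\infty$ in (36), and then let $u$ approach the real axis. The result is
$$(T\phi')(y)\le2r\qquad(0<y<2). \tag{38}$$

### 5.3 Failure of trapping

It remains to violate (38). In the variable $s=y-1$, the operator $T$ has the positive kernel
$$\frac1{2\pi^2}\log\frac{1-ss'+\sqrt{(1-s^2)(1-s'^2)}}{|s-s'|}\le\frac1{2\pi^2}\log\frac2{|s-s'|}.$$
Put $\Lambda(s)=\log(9/|s|)$ and $h(s)=|s|^{-1}\Lambda(s)^{-3/2}$. Splitting the integral at $|s'|=|s|/2$ and $|s'|=2|s|$ gives $Th\le C\Lambda^{1/2}$.

Let $h_n$ be smooth positive functions on $[-1,1]$ that increase to $h$. Take $V''=c_nh_n$ for $0\le y\le2$, and continue $V''$ smoothly to a positive constant for large $y$. Choose the additive constant in $V'$ so that $\kappa=c_n$. Then choose $c_n>0$ so that the last condition in (26) holds.

By (27), $\rho\le C'c_n\Lambda^{1/2}$ for $|s|\le1/2$, with $C'$ independent of $n$. We may choose $\phi$ with equality on the right of (35) for $|s|\le1/2$. At the centre of the support we then have
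$$(T\phi')\big|_{s=0}\ge\frac1{12\pi^2C'}\int_{-1/2}^{1/2}\frac{h_n(s)}{\Lambda(s)^{1/2}}\,\log\frac1{|s|}\,ds .$$
The right side tends to infinity with $n$, because $\int ds/(|s|\Lambda(s))$ diverges at the origin. This contradicts (38) and **proves (D)**.

## 6 Conclusions and outlook

We have shown that the relation between zeros and most probable eigenvalues found in [4] does not depend on the exact solvability of the Gaussian ensemble. For admissible potentials, the numbers of zeros and of maxima below any point differ by at most an absolute constant. This holds at every $N$, in every topological sector, and in the presence of any number of further massive quarks. By (D), a correspondence of this precision needs some assumption beyond convexity.

None of the bounds assumes a non-zero condensate. In the model $V=g_1y+g_2y^2$, a spectral gap opens as $g_1$ is lowered. By (B), the inequalities $\hat\lambda_1<\bar\lambda_2$ and $\bar\lambda_1<\hat\lambda_2$ hold throughout this transition. The Yang–Lee edge thus follows the edge of the most probable spectrum to within one level, which is a relation of the kind anticipated in [4].

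The constant $300$ has not been optimized, and we do not know whether width one holds for all admissible potentials at all $N$. Our results concern the zeros in one mass while the other masses are real. Several flavours with a common complex mass, for which the zeros leave the imaginary axis, are not covered. Neither are the orthogonal and symplectic ensembles.
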